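# The Minimax Bias of Nonnegative Estimators of OLS Variances under Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahmed and Zaman (2014) sought the multiple of the Eicker-White variance estimator with the smallest maximum bias in a regression with one regressor, and conjectured a formula for it. We prove their conjecture, and then remove both the restriction on the estimator and the restriction on the model. With one regressor, a closed-form nonnegative estimator has no bias at all, provided each observation accounts for less than a quarter of the variation in the regressor. With any number of regressors, we determine the minimax bias over all nonnegative estimators, up to absolute constants, as a function of dimension and leverage. The optimal order is attained by an explicit estimator, which in general improves on every nonnegative quadratic form.

## 1. Introduction

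A variance estimate yields a standard error only if it is nonnegative. The estimator of Eicker (1963) and White (1980) has this property, as do the reweighted versions of Hinkley (1977), Horn et al. (1975) and MacKinnon and White (1985). These estimators are biased under heteroskedasticity, by amounts which depend on leverage (Chesher and Jewitt, 1987). Ahmed and Zaman (2014) proposed ranking estimators by their maximum bias over bounded variances. For a constant and one regressor they studied the Eicker-White estimator multiplied by $1+a/T$, where $T$ is the sample size. They derived the best $a$ for a three-point regressor, and conjectured that the same formula holds for every regressor.

A second line of work gives up nonnegativity. The MINQUE, or Hadamard, estimator of Hartley et al. (1969) and Rao (1970) is exactly unbiased, and exists when all leverages are below one half. See Cattaneo et al. (2018), Dobriban and Su (2018) and, for clustered errors, Jing and Mikusheva (2026). The leave-out estimator of Kline et al. (2020) is also unbiased. Both estimators can be negative. Dobriban and Su suggest taking the positive part of MINQUE. They also give a condition for its nonnegativity when the design has a single column, and ask about larger designs. For general variance component models, Pukelsheim (1981) characterized when a nonnegative quadratic form can be unbiased, and Hartung (1981) characterized nonnegative quadratic forms of minimum Euclidean bias. To our knowledge, the amount of bias forced by nonnegativity itself has not been determined.

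This paper determines its order. Suppose there are $k$ regressors, the leverages are at most $h$, and the partial leverages of the coefficient of interest are at most $\kappa$. Put $m=\min(k,1/\kappa)$. For $h$ bounded away from $1/2$ from below, the smallest maximum bias which can be guaranteed has the following order:

| Class of estimators | Minimax bias |
|---|---|
| Nonnegative combinations of squared OLS residuals | $\min(h,k\kappa)$ |
| Nonnegative quadratic forms | $h\kappa m$ |
| All nonnegative estimators | $h\kappa\sqrt m$ |

Theorem 5, our main result, gives these orders for every $h<1$, including the transition at $h=1/2$. Before reaching it we prove the Ahmed-Zaman conjecture (Theorem 1), and show that in their model the bias can usually be removed altogether (Theorem 3).

## 2. The Framework

Let $y=X\beta+\varepsilon$, where $X$ is nonrandom, with $T$ rows and full column rank less than $T$. The errors are independent with mean zero and variances $\sigma_t^2\in[0,U]$. An OLS coefficient or contrast has the form $w'y$, with $w$ in the column space of $X$. We measure bias in units of $U\|w\|^2$, and so take $U=1$ and $\|w\|=1$. The numbers $q_t=w_t^2$ are the *partial leverages*, and the variance to be estimated is

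$$\Omega=\sum_t q_t\sigma_t^2 .$$

Let $H$ be the hat matrix, $h_t=H_{tt}$, $M=I-H$ and $e=My$. We call $(X,w)$ a *design of type* $(k,h,\kappa)$ if $X$ has at most $k$ columns, and $h_t\le h$ and $q_t\le\kappa$ for all $t$. Since $q_t\le h_t$, we take $\kappa\le h$. Throughout, $m=\min(k,1/\kappa)$.

The maximum bias $MB(\hat\Omega)$ is the supremum of $|E\hat\Omega-\Omega|$ over all $\beta$ and all such error laws. Our lower bounds use only normal errors, so every result also holds in the normal model of Ahmed and Zaman. The estimators we construct are homogeneous of degree two in $y$, and need no knowledge of $U$.

We write $x_\pm=\max(\pm x,0)$, and $D_f$ for the diagonal matrix with diagonal $f$. For a matrix $A$, $\|A\|$ is the operator norm and $\|A\|_F$ the Frobenius norm. The matrix $A^\circ$ is $A$ with its diagonal set to zero.

**Lemma 1:** Let $A$ be symmetric.

(a) If $AX=0$, then $MB(y'Ay)=\max(B^+,B^-)$, where

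[1] $$B^+=\sum_t(A_{tt}-q_t)_+,\qquad B^-=\sum_t(q_t-A_{tt})_+,\qquad B^+-B^-=\operatorname{tr}A-1 .$$

If $A\succeq0$ and $AX\ne0$, the maximum bias is infinite.

(b) $E(\varepsilon'A^\circ\varepsilon)^2\le2\|A^\circ\|_F^2$ and $E(\varepsilon'A^\circ\varepsilon)_-\le\|A^\circ\|_F/\sqrt2$.

**Proof:** The bias is $\beta'X'AX\beta+\sum_t(A_{tt}-q_t)\sigma_t^2$. If $AX=0$, we optimize over each variance separately, as Ahmed and Zaman do. If $A\succeq0$ and $AX\neq0$, the first term is unbounded. This proves (a).

The products $\varepsilon_s\varepsilon_t$, $s<t$, are uncorrelated, with mean zero and variance at most one. This gives the first bound in (b). The second follows because $EZ_-=E|Z|/2$ whenever $EZ=0$. ∎

## 3. Maximum Bias of Quadratic Estimators

The last identity in [1] settles the conjecture. The minimax multiple of an estimator is the one which is unbiased under homoskedasticity.

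**Theorem 1:** Let $A\succeq0$, $A\ne0$ and $AX=0$. Then $MB(\lambda y'Ay)$ is minimized over real $\lambda$ at $\lambda=1/\operatorname{tr}A$. In particular, for the slope in a regression on a constant and any regressor with sample kurtosis $K$, with $T\ge3$, the maximum bias of $(1+a/T)\sum_tq_te_t^2$ is minimized at

[2] $$a^*=\frac{K+1}{1-(K+1)/T}.$$

**Proof:** Since $A_{tt}\ge0$, the quantity $B^+$ for $\lambda A$ is nondecreasing in $\lambda$, and $B^-$ is nonincreasing. By [1] they agree at $\lambda=1/\operatorname{tr}A$, so this value minimizes their maximum.

For Eicker-White, $A=MD_qM$ and $\operatorname{tr}A=\sum_tq_t(1-h_t)$. If $z_t$ is the standardized regressor, then $q_t=z_t^2/T$ and $h_t=(1+z_t^2)/T$. Thus $\operatorname{tr}A=1-(K+1)/T$, which gives [2]. The trace could vanish only if every nonzero $z_t^2$ equalled $T-1$. At least two are nonzero and they sum to $T$, so this is impossible for $T\ge3$. ∎

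We can now optimize over the whole matrix $A$.

**Theorem 2:** If $X$ has $p$ columns, then

[3] $$\min_{A\succeq0}MB(y'Ay)=\max_{f\in[0,1]^T}\{q'f-\lambda_{\max}(MD_fM)\}.$$

This is at most the sum of the $p$ largest values of $q_th_t$. For a design of type $(k,h,\kappa)$ it is therefore at most $h\kappa m$.

**Proof:** By Lemma 1 and Theorem 1 we may restrict $A$ to the compact convex set defined by $A\succeq0$, $AX=0$ and $\operatorname{tr}A=1$. On this set

$$MB=B^-=\max_{f\in[0,1]^T}\sum_tf_t(q_t-A_{tt}).$$

The minimax theorem lets us exchange the minimum and the maximum, and [3] follows.

Fix $f$, and let $\lambda=\lambda_{\max}(MD_fM)$. At most $p$ indices have $f_t>\lambda$. Otherwise some unit vector $v$ supported on those indices would satisfy $X'v=0$ and $v'D_fv>\lambda$.

Next, $\lambda\ge f_t(1-h_t)$ for each $t$. This is trivial if $h_t=1$, and otherwise follows by taking $v$ to be the normalized $t$-th column of $M$. Hence $f_t-\lambda\le h_t$, and

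$$q'f-\lambda=\sum_tq_t(f_t-\lambda)\le\sum_{t:f_t>\lambda}q_th_t .$$

For a design of type $(k,h,\kappa)$, the last sum is at most $h\min(k\kappa,1)=h\kappa m$. ∎

## 4. A Single Regressor: An Estimator with Zero Bias

Consider the slope in a regression on a constant and one regressor, so that $w_t=z_t/\sqrt T$ and $\sum_tw_t=0$. An observation with $w_t=0$ contributes nothing to $\Omega$. Its error nevertheless enters every OLS residual through the intercept. We remove this effect by recentering the residuals:

$$u_t=e_t-\frac{\sum_s|w_s|e_s}{\sum_s|w_s|}.$$

Let $G_+$ and $G_-$ be the sets on which $w_t>0$ and $w_t<0$. Define

$$\mu=\sum_{G_+}w_t=\sum_{G_-}|w_t|,\qquad Q_\pm=\sum_{G_\pm}q_t,\qquad c_+=\frac{Q_-}{\mu},\qquad c_-=-\frac{Q_+}{\mu}.$$

For signs $i,j$, put

$$\ell_t=w_t(w_t+c_j)\quad(t\in G_j),\qquad \alpha_{ij}=\sum_{t\in G_j}\frac{q_t(w_t+c_i)^2}{1-2\ell_t}.$$

**Theorem 3:** Suppose $\max_tz_t^2<T/4$. Then every $\ell_t<1/2$, and the two equations $\gamma_i+\sum_j\alpha_{ij}\gamma_j=1$ have a unique solution, with $\gamma_+,\gamma_->0$. The estimator

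[4] $$\hat\Omega^0=\sum_{j\in\{+,-\}}\gamma_j\sum_{t\in G_j}\frac{q_tu_t^2}{1-2\ell_t}$$

is nonnegative, and is unbiased for every configuration of variances. If $1/4$ is replaced by any larger constant, a nonnegative unbiased quadratic form need not exist.

**Proof:** Let $\kappa=\max_tq_t<1/4$. Since $Q_\pm\le\sqrt\kappa\,\mu$, we have $|c_\pm|\le\sqrt\kappa<1/2$ and $0<\ell_t\le2\kappa<1/2$.

*Positivity.* Write $x_t=|w_t|$. Then

$$\alpha_{+-}-\alpha_{--}=\sum_{t\in G_-}q_t\,\frac{(c_+-x_t)^2-(x_t+|c_-|)^2}{1-2\ell_t}.$$

A term can be positive only if $2x_t+|c_-|<c_+$. In that case its numerator is below $1/4$ and $\ell_t=x_t(x_t+|c_-|)<1/8$, so the term is below $q_t/3$. Hence $1+\alpha_{--}>\alpha_{+-}\ge0$. By symmetry, $1+\alpha_{++}>\alpha_{-+}\ge0$. The determinant of the system is therefore positive, as are both numerators in Cramer's rule.

*Unbiasedness.* Substituting $e_t=\varepsilon_t-\bar\varepsilon-w_tw'\varepsilon$ and using $Q_++Q_-=1$ gives

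[5] $$u_t=\varepsilon_t-\sum_i\sum_{s\in G_i}w_s(w_t+c_i)\varepsilon_s .$$

For $t\in G_+\cup G_-$ it follows that

$$Eu_t^2=(1-2\ell_t)\sigma_t^2+\sum_i(w_t+c_i)^2\sum_{s\in G_i}q_s\sigma_s^2 .$$

For $s\in G_i$, the coefficient of $\sigma_s^2$ in $E\hat\Omega^0$ is thus $q_s(\gamma_i+\sum_j\alpha_{ij}\gamma_j)=q_s$. If $w_s=0$, the coefficient is zero.

*Sharpness.* Fix $0<\eta<1$. Choose $n$ so large that $\tau=(2-\eta)/n\le\eta$, and take the centered regressor $x=(1+\eta,-1,-1,-1,\tau,\dots,\tau)'$, with $n$ copies of $\tau$. Then

$$\max_tq_t\le\frac{(1+\eta)^2}{(1+\eta)^2+3},$$

and the right side tends to $1/4$ as $\eta\to0$.

Suppose $A\succeq0$ gives an unbiased estimator. By Lemma 1, $A$ is the Gram matrix of vectors $v_t$ with $\|v_t\|=|x_t|/\|x\|$ and $\sum_t(1+x_t)v_t=0$. The triangle inequality gives $(2+\eta)(1+\eta)\le(2-\eta)(1+\tau)$, which is false. ∎

Consistency is retained. Since $\sum_j\alpha_{ij}\le4\kappa/(1-4\kappa)$, the multipliers $\gamma_j/(1-2\ell_t)$ equal $1+O(\kappa)$ uniformly as $\kappa\to0$. By [5], $E(u_t-\varepsilon_t)^2\le4\kappa$. Hence $\hat\Omega^0$ differs from the infeasible estimator $\sum_tq_t\varepsilon_t^2$ by $O(\sqrt\kappa)$ in mean absolute value.

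## 5. Generalization to Multiple Regressors

With more regressors, some bias may be unavoidable. We construct an unbiased quadratic form whose negative part is very small, and then truncate it at zero.

Fix a design of type $(k,h,\kappa)$ with $h<1/2$. In practice one takes $h=\max_th_t$ and $\kappa=\max_tq_t$. Separate the large partial leverages from the small ones:

$$\delta=4h\kappa,\qquad L=\{t:q_t>\delta\},\qquad S=\{t:q_t\le\delta\}.$$

*Step 1.* Let $W$ be diagonal with entries $\max(q_t,\delta)$. Let $\tilde H$ be the hat matrix of $W^{1/2}X$, and $\tilde M=I-\tilde H$. Put $d_t=0$ on $S$, and determine $d$ on $L$ from

[6] $$\sum_{s\in L}\tilde M_{ts}^2d_s=1,\qquad t\in L.$$

Set $P=W^{1/2}\tilde MD_d\tilde MW^{1/2}$. Thus $y'Py$ is a weighted sum of squared residuals from a weighted regression. If $L$ is empty, $P=0$.

*Step 2.* Put $r_t=q_t-P_{tt}$ and $g=(M\circ M)^{-1}r$, where $M\circ M$ has entries $M_{st}^2$. Define

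[7] $$V=y'Py+\sum_tg_te_t^2,\qquad\hat\Omega^*=\max(V,0).$$

Step 1 adapts a device of Saunderson et al. (2012) for constructing a semidefinite matrix with a given diagonal and null space. Step 2 applies MINQUE to the remaining bias only.

**Theorem 4:** The estimator [7] is well defined. For every $\beta$ and every admissible error law,

[8] $$0\le E\hat\Omega^*-\Omega\le8h\kappa\sqrt{\frac m{1-2h}},$$

[9] $$E\Big(\hat\Omega^*-\sum_tq_t\varepsilon_t^2\Big)^2\le\frac{49\kappa}{1-2h}.$$

**Proof:** We first record the properties of $P$.

**Lemma 2:** The system [6] has a unique solution. The matrix $P$ satisfies $P\succeq0$, $PX=0$, $P_{tt}=q_t$ on $L$, and

$$\|P_{SS}\|\le\tfrac49\delta,\qquad\|P_{SS}\|_F\le\tfrac49\delta\sqrt m,\qquad\|P\|_F^2\le\tfrac{64}{27}\kappa .$$

**Proof of Lemma 2:** We may assume $L$ is nonempty. Then $\delta<\kappa$, $h<1/4$ and $W_{tt}\le\kappa$. Since $X'WX\succeq\delta X'X$, the weighted leverages satisfy

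$$\tilde h_t\le W_{tt}h_t/\delta\le1/4 .$$

The matrix in [6] has diagonal entries $(1-\tilde h_t)^2\ge9/16$. Its off-diagonal entries are nonnegative, with row sums at most $\tilde h_t(1-\tilde h_t)\le3/16$. By diagonal dominance it is invertible, and $\max_t|d_t|\le8/3$. Equation [6] then gives $(1-\tilde h_t)^2d_t\ge1/2$ on $L$. So $d\ge0$, and a second use of [6] gives $d_t\le(1-\tilde h_t)^{-2}\le16/9$. The first three properties of $P$ follow from its definition.

We have $P_{SS}=\delta\tilde H_{SL}(D_d)_{LL}\tilde H_{LS}$, which has rank at most $k$. Also $\tilde H_{LS}\tilde H_{SL}=\tilde H_{LL}-\tilde H_{LL}^2\preceq I/4$, so $\|P_{SS}\|\le4\delta/9$. Further,

$$\operatorname{tr}P_{SS}\le\delta\sum_Ld_t\tilde h_t(1-\tilde h_t)\le\frac43\delta\sum_L\tilde h_t\le\frac43\sum_Lq_th_t\le\frac{4h}3=\frac\delta{3\kappa}.$$

Now $\|P_{SS}\|_F^2$ is at most both $k\|P_{SS}\|^2$ and $\|P_{SS}\|\operatorname{tr}P_{SS}$, which gives the second bound. The third follows from $\|P\|\le16\kappa/9$ and $\operatorname{tr}P\le1+4h/3\le4/3$. ∎

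Put $\nu=\delta\sqrt{m/(1-2h)}$ and $F=MD_gM$. By the Schur product theorem,

$$M\circ M=\operatorname{diag}(1-2h_t)+H\circ H\succeq\operatorname{diag}(1-2h_t)\succ0 .$$

So $g$ exists, $F_{tt}=r_t$, and $\|F\|_F^2=r'(M\circ M)^{-1}r\le\sum_tr_t^2/(1-2h_t)$. Subtracting the squared diagonal entries gives

$$\|F^\circ\|_F^2\le\frac2{1-2h}\sum_th_tr_t^2 .$$

Here $r_t=0$ on $L$, and $r_t^2\le q_t^2+P_{tt}^2$ on $S$. We have $\sum_Sh_tq_t^2\le\min(\delta^2k,\delta h)\le\delta^2m$, and Lemma 2 gives $\sum_Sh_tP_{tt}^2\le\frac8{81}\delta^2m$. Therefore

[10] $$\|F^\circ\|_F\le1.05\sqrt2\,\nu .$$

The matrix $P+F$ annihilates $X$ and has diagonal $q$. Hence $V$ is unbiased, and $E\hat\Omega^*-\Omega=EV_-\ge0$. Let $Y=\varepsilon_L'P_{LL}\varepsilon_L$ and $Z=\varepsilon_L'P_{LS}\varepsilon_S$. Then

[11] $$V=(Y+2Z)+\sum_Sq_t\varepsilon_t^2+\varepsilon_S'P_{SS}^\circ\varepsilon_S+\varepsilon'F^\circ\varepsilon .$$

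The cross term $Z$ can be much larger than $\nu$, but $Y$ compensates for it. By independence and $P\succeq0$,

$$E(Z^2\mid\varepsilon_L)\le\|P_{SL}\varepsilon_L\|^2\le\|P_{SS}\|\,Y .$$

If $Y=0$ then $Z=0$. If $Y>0$ then $(Y+2Z)_-\le Z^2/Y$, because $(Y+Z)^2\ge0$. Consequently $E(Y+2Z)_-\le\|P_{SS}\|\le4\nu/9$.

The second term in [11] is nonnegative. Applying Lemma 1(b) to the last two terms, we obtain

$$EV_-\le\Big(\frac49+\frac4{9\sqrt2}+1.05\Big)\nu<2\nu ,$$

which is [8].

Finally, $V-\sum_tq_t\varepsilon_t^2=\varepsilon'(P^\circ+F^\circ)\varepsilon$, and $\nu\le2\sqrt{\kappa/(1-2h)}$. By Lemma 1(b), Lemma 2 and [10], the $L^2$ norm of this difference is at most

$$\sqrt2\,(1.54+2.97)\sqrt{\kappa/(1-2h)}<7\sqrt{\kappa/(1-2h)} .$$

Truncation at zero cannot increase the distance to a nonnegative number, so [9] follows. ∎

## 6. The Minimax Bias over All Nonnegative Estimators

Consider three nested classes of estimators, all of which may depend on the design:

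- $\mathcal E_1$ consists of the sums $\sum_td_te_t^2$ with nonrandom $d_t\ge0$.
- $\mathcal E_2$ consists of the forms $y'Ay$ with $A\succeq0$.
- $\mathcal E_3$ consists of all nonnegative measurable functions of $y$.

No invariance or variance restriction is imposed on $\mathcal E_3$. Let $R_i$ be the supremum of $\inf_{\mathcal E_i}MB$ over designs of type $(k,h,\kappa)$, of any sample size. The symbol $\asymp$ means that the ratio lies between two positive absolute constants.

**Theorem 5:** For all integers $k\ge2$ and all $0<\kappa\le h<1$,

[12] $$R_1\asymp\min(h,k\kappa),\qquad R_2\asymp h\kappa m,\qquad R_3\asymp h\kappa\min\Big\{m,\sqrt{\frac m{(1-2h)_+}}\Big\},$$

where division by zero gives $+\infty$.

**Proof:** *Upper bounds.* The estimator $\sum_tq_te_t^2/(1-h_t)$ belongs to $\mathcal E_1$. Since $\sum_{s\ne t}H_{ts}^2=h_t(1-h_t)$, we have $|Ee_t^2/(1-h_t)-\sigma_t^2|\le h_t$. Its maximum bias is thus at most $\sum_tq_th_t\le\min(h,k\kappa)$. Theorem 2 bounds $R_2$. Theorem 4 and $R_3\le R_2$ bound $R_3$.

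In the rest of the proof, $b$ denotes the maximum bias of an estimator in the relevant class. We may assume that $b$ is finite.

*Lower bound for $R_1$.* Let $n$ be the least even integer with $n\ge\max\{2/h,\,1/((k-1)\kappa)\}$. Take $k-1$ groups of $2n$ observations. The regressors are the group dummies and $w$. Within each group, $w$ takes each of the values $\pm((k-1)n)^{-1/2}$ at $n/2$ observations, and is zero at the other $n$. Then $q_t\le\kappa$ and $h_t\le3/(2n)\le h$.

Give variance one to the observations with $w_t=0$, and variance zero to the rest. Then $\Omega=0$ and $Ee_t^2\ge1/(4n)$ for every $t$, so $\sum_td_t\le4nb$. Giving variance one to all observations shows that $1-b\le\sum_td_t$. Thus $b\ge1/(4n+1)\asymp\min(h,k\kappa)$.

*Designs for the other two bounds.* Put $J=\min(k-1,\lfloor1/\kappa\rfloor)$, so that $m/2\le J\le m$, and put $\kappa_0=\kappa/32$. Given a nonzero vector $x$, form $J$ blocks of observations, each with as many observations as $x$ has entries. Regressor $j$ equals $x$ on block $j$ and is zero elsewhere.

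The last regressor is $w$. It equals $\sqrt{\kappa_0}$ at the first observation of each block, and is zero on the rest of the block. Its remaining squared length, $1-J\kappa_0\ge1/2$, is spread evenly over $\lceil1/\kappa_0\rceil$ extra observations. So every $q_t\le\kappa_0$.

The residual of $w$ on the block regressors has squared entries at most $\kappa_0$ and squared length at least $1/2$. Hence

[13] $$h_t\le\max_ix_i^2/\|x\|^2+\kappa/16 .$$

*Design A* takes $x$ to consist of $n+1$ ones, where now $n=\lceil2/h\rceil$. By [13] it has type $(k,h,\kappa)$. Note that $n+1\le4/h$.

*Lower bound for $R_2$.* Use Design A, and write $A$ as the Gram matrix of vectors $v_t$. Since $AX=0$, these vectors sum to zero within each block. By Cauchy-Schwarz, the first diagonal entry of $A$ in a block is at most $n$ times the sum of the others. Over all blocks, those other entries total at most $B^+\le b$. Hence $b\ge B^-\ge J\kappa_0-nb$, and $b\ge h\kappa m/256$.

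*Lower bound for $R_3$.* Set the coefficient of $w$ and the variances of the extra observations to zero, so that $y=0$ outside the blocks. Take normal errors, and draw the block coefficients independently from a centered normal law. Averaging over $\beta$ preserves the bound $|E\hat\Omega-\Omega|\le b$. We compare three such mixtures.

**Lemma 3:** Suppose three mixtures have densities $p_0,p_1,p_2$ on the block coordinates, and targets $\Omega_0,\Omega_1,\Omega_2$. If $\Omega_0=0$, $\Omega_2\le3\Omega_1$ and $p_1\le\sqrt{2p_0p_2}$ everywhere, then $b\ge\Omega_1/9$.

**Proof of Lemma 3:** Since $\hat\Omega\ge0$, Cauchy-Schwarz gives

$$\Omega_1-b\le\int\hat\Omega\,p_1\le\Big(2\int\hat\Omega\,p_0\int\hat\Omega\,p_2\Big)^{1/2}\le\sqrt{2b(3\Omega_1+b)} .$$

If $b<\Omega_1/9$, the left side exceeds $8\Omega_1/9$ and the right side is below $\sqrt{56}\,\Omega_1/9$. This is a contradiction. ∎

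*Case 1: $h\le7/16$.* Use Design A with standard normal block coefficients. Put $\omega=1/(n+1)$ and $\rho=1/(4\sqrt J)$. In mixture $i=0,1,2$, give the first error of each block the variance

$$s_i=\frac{i\rho\,\omega}{1-i\rho}\in[0,1],$$

and give the other errors in the block variance one. Then $\Omega_i=J\kappa_0s_i$, so $\Omega_0=0$ and $\Omega_2\le3\Omega_1$.

The last $n$ observations of a block have the same law in all three mixtures. Given them, the first observation is normal, with a mean which does not depend on $i$ and variance $\omega+s_i=\omega/(1-i\rho)$. The reciprocals of these variances are in arithmetic progression, so the exponential factors cancel:

$$\frac{p_1}{\sqrt{p_0p_2}}=\Big(\frac{(1-\rho)^2}{1-2\rho}\Big)^{J/4}\le(1+2\rho^2)^{J/4}\le e^{1/32}<\sqrt2 .$$

Lemma 3 gives $b\ge J\kappa_0\rho\,\omega/9\asymp h\kappa\sqrt m$. This is the order in [12], since $1-2h\ge1/8$.

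*Case 2: $h>7/16$.* Put

$$\eta=\max\Big\{1-2h,\frac1{8J}\Big\}\le\frac18,\qquad\xi=\sqrt{\frac{4\eta}{1-2\eta}}<1,\qquad x=(1,1,\xi)' .$$

Since $\kappa/16\le1/(16J)\le\eta/2$, inequality [13] gives $h_t\le\frac12-\eta+\frac\eta2\le h$.

Let $\rho=1/(3\sqrt J)$ and $s=\rho/(6\xi)$. Then $s<1/2$, because $\xi^2\ge1/(2J)$. Define

$$\Gamma=\operatorname{diag}(s,1-s,1)+xx'/\xi^2,\qquad\Delta=\operatorname{diag}(s,-s,0).$$

In mixtures $0,1,2$, let each block have covariance matrix $\Gamma-\Delta$, $(1-\rho^2)\Gamma$ and $\Gamma+\Delta$ respectively. In each case the multiple of $xx'$ comes from the random coefficient, and the error variances lie in $[0,1]$. The targets are

$$\Omega_0=0,\qquad\Omega_1=(1-\rho^2)J\kappa_0s,\qquad\Omega_2=2J\kappa_0s\le3\Omega_1 .$$

Suppose $v'\Gamma v=1$, and put $l=x'v/\xi$. Then $v_2^2/2+v_3^2+l^2\le1$. It follows that

$$|v_1+v_2|=\xi|l-v_3|\le\sqrt2\,\xi,\qquad|v_1-v_2|\le|v_1+v_2|+2|v_2|\le3\sqrt2 .$$

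Thus $|v'\Delta v|\le6\xi s=\rho$, so the matrix $C=\Gamma^{-1/2}\Delta\Gamma^{-1/2}$ has $\|C\|\le\rho$.

Transform a block by $\Gamma^{-1/2}$, and call the result $u$. The geometric mean of its densities under mixtures 0 and 2 is

$$(2\pi)^{-3/2}\det(I-C^2)^{-1/4}\exp\{-\tfrac12u'(I-C^2)^{-1}u\}\ \ge\ (2\pi)^{-3/2}\exp\Big\{-\frac{\|u\|^2}{2(1-\rho^2)}\Big\}.$$

The right side is $(1-\rho^2)^{3/2}$ times its density under mixture 1. Multiplying over the blocks,

$$\frac{p_1}{\sqrt{p_0p_2}}\le(1-\rho^2)^{-3J/2}\le(9/8)^{3/2}<\sqrt2 .$$

Lemma 3 now gives

$$b\ge\Omega_1/9\asymp\kappa\sqrt{J/\eta}\asymp\kappa\min\Big\{m,\sqrt{m/(1-2h)_+}\Big\}.$$

Since $h\asymp1$ in this case, the proof is complete. ∎

## 7. Comparison with Existing Estimators

We first return to the example of Ahmed and Zaman. The regressor takes the values $0$ and $\pm\sqrt K$ symmetrically, with $n=T(1-1/K)$ zeros and $K>1$ fixed. Here $\kappa=K/T$ and $h=(K+1)/T$.

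Truncating MINQUE directly does not improve the order of the bias in this example. To see this, write MINQUE as $\sum_tg_te_t^2$, and let $G=\sum_tg_t$. By symmetry, $g_t$ takes one value $g_0$ at the zeros and one value $g_1$ elsewhere. Take standard normal errors at the zeros and zero errors elsewhere. Then $\Omega=0$, and the estimator equals

$$g_0\sum_t\varepsilon_t^2+\Big(\frac G{T^2}-\frac{2g_0}T\Big)\Big(\sum_t\varepsilon_t\Big)^2 .$$

Unbiasedness forces the two coefficients to sum to zero. So $g_0=-G/(T(T-2))$, and hence $g_1=O(|G|/T)$. Unbiasedness under homoskedasticity gives $G-G/T-g_1=1$, so $G\to1$. Thus $T$ times the estimator has the law of $(1-1/K)(\zeta^2-1)$ plus a term vanishing in $L^1$, where $\zeta$ is standard normal. Since $E(\zeta^2-1)_+=\sqrt{2/(\pi e)}>0.48$, we obtain the third row of Table 1. The first two rows are from Ahmed and Zaman.

**Table 1: Maximum Bias for the Three-Point Regressor, Large $T$**

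| Estimator | Maximum bias |
|---|---|
| Eicker-White | $\sim(K+2-1/K)/T$ |
| Ahmed-Zaman | $\sim(1-1/K)/T$ |
| Positive part of MINQUE | at least $0.48(1-1/K)/T$ |
| $\hat\Omega^*$ of Theorem 4 | $O(T^{-2})$ |
| $\hat\Omega^0$ of Theorem 3 | $0$ whenever $T>4K$ |

Next consider balanced multiple regressions, with $\kappa\asymp1/T$, $h\asymp k/T$ and $h$ bounded away from $1/2$ from below. The three orders in [12] become

$$k/T,\qquad k^2/T^2,\qquad k^{3/2}/T^2 .$$

When $k$ is proportional to $T$, nonnegative quadratic forms cannot guarantee a vanishing bias, while $\hat\Omega^*$ has bias $O(T^{-1/2})$. Once leverages of $1/2$ are allowed in this regime, no nonnegative estimator can guarantee a vanishing bias.

## 8. Conclusions

The formula conjectured by Ahmed and Zaman holds for every regressor. It involves only the kurtosis because the minimax multiple is fixed by the bias under homoskedasticity. In their model, recentering and reweighting the residuals removes the bias entirely when $\max_tz_t^2<T/4$.

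In multiple regression, Theorem 5 gives the order of the bias which nonnegativity forces. It is attained by $\hat\Omega^*$ when $1-2h\ge1/m$, and otherwise by the quadratic form of Theorem 2. These upper bounds require only independent errors with bounded variances.

Two questions remain. We have not optimized the constants in [12]. Also, the optimality of $\hat\Omega^*$ concerns the worst design of a given type. Formula [3] is exact for each design within the quadratic class, and we do not have its counterpart for all nonnegative estimators.
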